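# First-Order Exact Penalty Functions with Lipschitz Gradient for Continuous Inequality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an exact penalty function for problems with continuous inequality constraints that is differentiable everywhere, including at the solutions. Its value at a point is obtained from the values and first derivatives of the data at that point, by one concave maximization. We assume bounded continuous first and second derivatives, and a constraint qualification that is locally equivalent to an error bound. For fixed, sufficiently large parameters, the stationary points of the penalty function are then exactly the KKT points, and its local minimizers are exactly those of the original problem. Multipliers need not be unique, and infinitely many constraints may be active.

We also determine when the gradient can be made Lipschitz. Consider a normalized class of problems whose Hessians are Lipschitz in the decision variable and in the index. Among all penalty functions that use first-order data at a single point and preserve optimal solutions and values, the least Lipschitz constant valid on the whole class is comparable to $1+\gamma_2$, where $\gamma_2$ is Talagrand's functional of the index set. Our function attains this order, and auxiliary variables cannot improve it.

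## 1 Introduction

A design specification that must hold at every frequency in a band, or at every instant of a time interval, leads to a problem of the form

$$\min\ f(x) \tag{1.1a}$$

$$\text{subject to}\qquad \phi(x,\omega)\le 0,\quad \forall\,\omega\in\Omega. \tag{1.1b}$$

Here $x$ ranges over an open convex subset $U$ of a real Hilbert space $X$, such as $\mathbb R^n$, and $\Omega$ is a compact metric space. Several constraints are handled by taking a disjoint union of index sets. We call this Problem (P).

In [13] and [24], the constraints (1.1b) are replaced by smooth integrals. Related smoothing methods are studied in [1] and [25]. These approximations become exact only in the limit. Penalty functions that are exact for a finite parameter are studied in [4] and [2], but they are nonsmooth.

In [26], Yu, Teo, Zhang and Bai seek both properties: a smooth function whose local minimizers, for a finite penalty parameter, are local minimizers of Problem (P). Following [12], they treat the smoothing parameter $\epsilon$ as a decision variable; see also [15]. Their function is smooth for $\epsilon>0$. However, the solutions lie on $\epsilon=0$, where the function equals $f$ at feasible points and $+\infty$ elsewhere. In [6], the exactness of functions of this type is reduced to that of standard nonsmooth penalties.

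For finitely many constraints, everywhere differentiable exact penalty functions are constructed in [9], [11] and [5]. Conic versions are given in [10] and [7]. They are built from the values and first derivatives of the data at the current point. They rely on linear independence or nondegeneracy, which makes the multiplier unique. Linear independence fails for (1.1b) whenever more than $n$ indices are active.

Envelope functions offer another approach. The forward-backward envelope [18] is smooth and exact, but it does not linearize the constraints. The same is true of the Moreau envelope of a nonsmooth exact penalty (see [8]). Evaluating either one here means solving another semi-infinite problem involving the nonlinear function $\phi$.

This paper determines when the aim of [26] can be achieved from first-order data at a single point. The results are as follows.

1. For every compact $\Omega$, and data with bounded continuous first and second derivatives, we construct a continuously differentiable penalty function. Under an error-bound type qualification, it reproduces the KKT points, the local minimizers and quadratic growth (Theorems 2.3 and 2.6).
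2. Suppose that the Hessians are Lipschitz in $x$ and, as functions of $\omega$, are bounded in a normed space $E$. The gradient of our function can then be made Lipschitz whenever a certain number $\Gamma(E)$ is finite (Theorem 2.4).
3. On a normalized class of such problems, every first-order penalty function that preserves optimal solutions and values has worst-case gradient Lipschitz constant at least $\Gamma(E)/12$. Our construction is optimal up to an absolute factor (Theorem 2.8).
4. If $E$ is the space of Lipschitz functions for a metric $\rho\le1$, then $\Gamma(E)$ is comparable to $1+\gamma_2(\Omega,\rho)$ (Theorem 2.9).

To our knowledge, a first-order exact penalty function with Lipschitz gradient was not previously available under this qualification, even for finitely many constraints.

Several ingredients come from earlier work. Our starting point is the dual form of the linearization subproblem [9], [20]. Smoothing by a strongly concave dual term is the technique of [17], and minimizing over the smoothing parameter is the idea of [12] and [26]. The passage from a martingale inequality to a strongly concave function follows Pisier [19]; it is used for online learning in [21]. Multiscale entropies appear in [3]. The connection between sums of random Lipschitz functions and $\gamma_2$ belongs to the theory in [22] and [14].

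Section 2 defines the penalty function and proves the four results. Section 3 gives an algorithm and examples, and Section 4 concludes.

## 2 A differentiable exact penalty function

The symbol $\nabla$ always refers to $x$. Let $\Lambda$ be the set of nonnegative Borel measures on $\Omega$ with mass at most one. It is convex, and it is compact and metrizable in the weak* topology. Write $\langle\lambda,u\rangle=\int_\Omega u\,d\lambda$.

To describe regularity in $\omega$, we use a normed space $E\subset C(\Omega)$ that contains the constants and satisfies $\|u\|_\infty\le\|u\|_E$ and $\|1\|_E=1$. For a signed measure $\nu$, put
$$\|\nu\|_*=\sup\{\langle\nu,u\rangle:\ \|u\|_E\le1\}.$$

We use the following conditions.

**(A1)** The functions $f$ and $\phi(\cdot,\omega)$ are twice differentiable on $U$. They and their first two derivatives are continuous in $(x,\omega)$, and these derivatives have norm at most $b$.

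**(A2)** There is a $\kappa>0$ such that $\big|\int\nabla\phi(x,\omega)\,d\lambda\big|\ge\kappa$ for every infeasible $x\in U$ and every probability measure $\lambda$ supported on the maximizers of $\phi(x,\cdot)$.

**(A3)** The Hessians $\nabla^2f$ and $\nabla^2\phi(\cdot,\omega)$ are $b$-Lipschitz on $U$. For $x\in U$ and unit vectors $e,e'$, the function $\omega\mapsto e\cdot\nabla^2\phi(x,\omega)e'$ belongs to $E$ and has norm at most $b$.

Condition (A1) is assumed throughout, and the other two only where stated. A *KKT point* is a feasible $x$ for which there is a finite measure $\mu\ge0$ with
$$\nabla f(x)+\int\nabla\phi(x,\omega)\,d\mu=0,\qquad \int\phi(x,\omega)\,d\mu=0.$$

For a penalty parameter $\sigma>0$, define
$$v(x)=\max\Big\{0,\max_\omega\phi(x,\omega)\Big\},\qquad L(x,\lambda)=f(x)+\sigma\int\phi(x,\omega)\,d\lambda .$$
The classical nonsmooth penalty is
$$p(x)=f(x)+\sigma v(x)=\max_{\lambda\in\Lambda}L(x,\lambda).$$
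The number $B=(1+\sigma)b$ bounds the norms of $\nabla L$ and $\nabla^2L$.

**Definition 2.1.** *A weight is an upper semicontinuous concave function $h:\Lambda\to[0,1]$. It is a $\Gamma$-weight for $E$ if, for all $\lambda,\lambda'\in\Lambda$,*
$$h\Big(\frac{\lambda+\lambda'}2\Big)\ge\frac{h(\lambda)+h(\lambda')}2+\frac{\|\lambda-\lambda'\|_*^2}{\Gamma^2}. \tag{2.1}$$
*Let $\Gamma(E)$ be the infimum of the $\Gamma>0$ for which such a weight exists, with $\Gamma(E)=\infty$ if there is none.*

Taking $\lambda=0$ and a unit point mass for $\lambda'$ shows that $\Gamma\ge1$.

Given a weight $h$ and a second parameter $\tau>0$, set
$$K(\lambda)=\tau\sqrt{1+h(\lambda)},\qquad J(x,\lambda)=L(x,\lambda)-\frac{|\nabla L(x,\lambda)|^2}{2K(\lambda)}.$$
Our penalty function is
$$\Phi(x)=\max_{\lambda\in\Lambda}\left\{L(x,\lambda)-\frac{|\nabla L(x,\lambda)|^2}{2\tau\sqrt{1+h(\lambda)}}\right\}. \tag{2.2}$$
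The maximum is attained because $J(x,\cdot)$ is upper semicontinuous. Clearly $\Phi\le p$. Also, $K$ is concave and $\tau\le K\le\sqrt2\,\tau$.

For fixed $x$, let $d(\lambda)=-\nabla L(x,\lambda)/K(\lambda)$, and for $e\in X$ define
$$Q(\lambda,e)=L(x,\lambda)+\nabla L(x,\lambda)\cdot e+\tfrac12K(\lambda)|e|^2=J(x,\lambda)+\tfrac12K(\lambda)|e-d(\lambda)|^2. \tag{2.3}$$
Thus $J(x,\cdot)=\min_eQ(\cdot,e)$ is concave.

The idea behind (2.2) is visible in (2.3). The term $\frac12K(\lambda)|e|^2$ smooths the maximum over $\lambda$, and the amount of smoothing is the squared length of the step. It disappears at a KKT point, so the solutions are not displaced.

### 2.1 Smoothness analysis

Differentiating $J$ gives
$$\nabla J(x,\lambda)=\Big(I-\frac{\nabla^2L(x,\lambda)}{K(\lambda)}\Big)\nabla L(x,\lambda)=\big(\nabla^2L(x,\lambda)-K(\lambda)I\big)d(\lambda). \tag{2.4}$$

**Lemma 2.2.** *Fix $x\in U$, let $\lambda$ attain the maximum in (2.2), and let $\lambda'\in\Lambda$. Write $d,K$ and $d',K'$ for the corresponding quantities, and put*
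$$\bar\lambda=\frac{\lambda+\lambda'}2,\qquad g=\Phi(x)-J(x,\lambda'),\qquad s=K(\bar\lambda)-\frac{K+K'}2 .$$
*Then*
$$\tau|d-d'|^2\le4g,\qquad s|d|^2\le2g, \tag{2.5}$$
*and*
$$Q(\lambda',d)\le\Phi(x). \tag{2.6}$$

*Proof.* Since $L$ and $\nabla L$ are affine in the measure,
$$Q(\bar\lambda,e)=\tfrac12Q(\lambda,e)+\tfrac12Q(\lambda',e)+\tfrac s2|e|^2.$$
At $e=d(\bar\lambda)$ the left side equals $J(x,\bar\lambda)\le\Phi(x)$. Hence, by (2.3),
$$g\ge\tfrac\tau2|e-d|^2+\tfrac\tau2|e-d'|^2+s|e|^2 .$$
The first two terms add up to at least $\frac\tau4|d-d'|^2$. Since $0\le s\le\tau/2$, the first and third add up to at least $\frac s2|d|^2$. This proves (2.5).

For $0<t<1$, let $\lambda_t=(1-t)\lambda+t\lambda'$ and $d_t=d(\lambda_t)$. Concavity gives
$$\Phi(x)\ge Q(\lambda_t,d_t)\ge(1-t)\Big(\Phi(x)+\tfrac\tau2|d_t-d|^2\Big)+t\,Q(\lambda',d_t).$$
It follows that $Q(\lambda',d_t)\le\Phi(x)$. As $Q(\lambda',\cdot)$ is bounded below, it also follows that $d_t\to d$ when $t\to0$. This proves (2.6). □

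Every $\Omega$ admits a continuous, strictly concave weight. For example, take $h(\lambda)=1-\sum_{j\ge1}2^{-j}\langle\lambda,u_j\rangle^2$, with $(u_j)$ dense in the unit ball of $C(\Omega)$.

**Theorem 2.3.** *If $h$ is continuous and strictly concave, then $\Phi$ is continuously differentiable on $U$, and*
$$\nabla\Phi(x)=\nabla J(x,\lambda)\quad\text{for every maximizer }\lambda\text{ in (2.2)}. \tag{2.7}$$

*Proof.* Suppose that $\lambda\ne\lambda'$ are both maximizers. Then $g=0$ and $s>0$, so (2.5) gives $d=d'=0$. By (2.4), both gradients vanish. Thus $\nabla J(x,\lambda)$ has the same value $D(x)$ for all maximizers.

Let $\lambda_z$ be a maximizer at $z$. The functions $J$ and $\nabla J$ are jointly continuous, and $\Lambda$ is compact. Hence, as $z\to x$, every cluster point of $\lambda_z$ is a maximizer at $x$. Therefore $D(z)\to D(x)$ and $\nabla J(x,\lambda_z)\to D(x)$. In the inequalities
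$$J(z,\lambda_x)-J(x,\lambda_x)\le\Phi(z)-\Phi(x)\le J(z,\lambda_z)-J(x,\lambda_z),$$
both outer terms are consequently $D(x)\cdot(z-x)+o(|z-x|)$. □

**Theorem 2.4.** *Suppose that (A3) holds, $h$ is a $\Gamma$-weight for $E$, and $\tau\ge2B\Gamma$. Then $\Phi$ is differentiable, (2.7) holds, and $\nabla\Phi$ is $62\tau$-Lipschitz on $U$.*

*Proof.* Use the notation of Lemma 2.2, and let $\delta=\|\lambda-\lambda'\|_*$. By (2.1),
$$K(\bar\lambda)^2-\Big(\frac{K+K'}2\Big)^2\ge\frac{(K-K')^2}4+\frac{\tau^2\delta^2}{\Gamma^2}.$$
The left side is at most $3\tau s$. Therefore
$$|K-K'|\le\sqrt{12\tau s},\qquad B\delta\le\tfrac12\sqrt{3\tau s}. \tag{2.8}$$

Write $A=\nabla^2L(x,\lambda)$ and $A'=\nabla^2L(x,\lambda')$. By (A3), $\|A'-A\|\le B\delta$. Also, $\|A'-K'I\|\le2\tau$. From (2.4),
$$\nabla J(x,\lambda')-\nabla J(x,\lambda)=(A'-K'I)(d'-d)+(A'-A)d-(K'-K)d .$$
Using (2.8) and then (2.5), we obtain
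$$|\nabla J(x,\lambda')-\nabla J(x,\lambda)|\le2\tau|d'-d|+\tfrac52\sqrt{3\tau s}\,|d|\le11\sqrt{\tau g}. \tag{2.9}$$

For each fixed measure, $\nabla J$ is Lipschitz in $x$ with constant $B+2B^2/\tau\le\tau$. So, if $x+e\in U$,
$$\begin{aligned}J(x+e,\lambda')&\le\Phi(x)-g+\nabla J(x,\lambda)\cdot e+11\sqrt{\tau g}\,|e|+\tfrac\tau2|e|^2\\&\le\Phi(x)+\nabla J(x,\lambda)\cdot e+31\tau|e|^2 .\end{aligned}$$
Take the maximum over $\lambda'$. In the other direction,
$$\Phi(x+e)\ge J(x+e,\lambda)\ge\Phi(x)+\nabla J(x,\lambda)\cdot e-\tfrac\tau2|e|^2 .$$
These two bounds prove differentiability and (2.7). They also show that both functions $31\tau|x|^2\pm\Phi(x)$ are convex. This is the standard criterion for a $62\tau$-Lipschitz gradient, which follows by restricting to finite-dimensional affine subspaces and mollifying. □

### 2.2 Exactness analysis

The next lemma is the usual error bound argument.

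**Lemma 2.5.** *Suppose that (A2) holds and $\sigma>b/\kappa$. There is a $\theta>0$ with the following property. If $x^*$ is feasible and $z$ is sufficiently close to $x^*$, there is a feasible $\hat z$ such that $|\hat z-x^*|\le(1+\sigma)|z-x^*|$ and*
$$p(z)\ge f(\hat z)+\theta|z-\hat z|. \tag{2.10}$$
*If $U=X$, then every $z\in X$ has a feasible $\hat z$ satisfying (2.10).*

*Proof.* Choose $\kappa'\in(b/\sigma,\kappa)$. Apply Ekeland's principle to $v$ on a closed ball in $U$ centered at $x^*$, or on $X$ if $U=X$. It gives a point $\hat z$ that minimizes $v+\kappa'|\cdot-\hat z|$ there and satisfies $\kappa'|z-\hat z|\le v(z)$. In the local case $v(z)\le b|z-x^*|$. This gives the stated distance bound, and $\hat z$ is interior to the ball when $z$ is close to $x^*$.

Suppose that $\hat z$ is infeasible. By (A2), separation and Danskin's formula, $v$ has directional derivative at most $-\kappa$ at $\hat z$ in some unit direction. This contradicts minimality. Hence $\hat z$ is feasible, and (2.10) holds with $\theta=\sigma\kappa'-b$. □

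**Theorem 2.6.** *Assume the hypotheses of Theorem 2.3 or of Theorem 2.4. Suppose also that (A2) holds, $\sigma>b/\kappa$ and $\tau\ge2B$. Then:*

*(a) $\nabla\Phi(x)=0$ if and only if $x$ is a KKT point. In that case $\Phi(x)=f(x)$.*

*(b) The local minimizers of $\Phi$ are exactly the local minimizers of Problem (P).*

*(c) Let $x^*$ be a KKT point and $Z$ a set containing it. There is a $c>0$ with $f\ge f(x^*)+c\operatorname{dist}(\cdot,Z)^2$ at all feasible points near $x^*$ if and only if there is a $c'>0$ with $\Phi\ge\Phi(x^*)+c'\operatorname{dist}(\cdot,Z)^2$ at all points near $x^*$.*

*(d) If $U=X$, then $\Phi$ and Problem (P) have the same infimum and the same global minimizers.*

*Proof.* Let $\lambda$ be a maximizer at $x$, and let $d=d(\lambda)$. By (2.4) and (2.7),
$$|\nabla\Phi(x)|\ge\tfrac12|\nabla L(x,\lambda)|\ge\tfrac\tau2|d|. \tag{2.11}$$
Taking the maximum over $\lambda'$ in (2.6), and using Taylor's formula for the second inequality, gives
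$$\Phi(x)\ge p(x)-B|d|,\qquad \Phi(x)\ge p(x+d)+\tfrac\tau4|d|^2\quad\text{if }x+d\in U. \tag{2.12}$$

(a) Suppose that $\nabla\Phi(x)=0$. Then $d=0$ and $\nabla L(x,\lambda)=0$, and (2.12) gives $L(x,\lambda)=\Phi(x)=p(x)$. If $x$ were infeasible, $\lambda$ would be a probability measure on the maximizers of $\phi(x,\cdot)$. Then (A2) would give $\sigma\kappa\le|\nabla f(x)|\le b$, a contradiction. So $x$ is feasible and $\langle\lambda,\phi(x,\cdot)\rangle=0$. Thus $x$ is a KKT point with multiplier $\sigma\lambda$, and $\Phi(x)=f(x)$.

For the converse, we show that $\nabla\Phi(x)=0$ at every feasible $x$ such that
$$f(z)\ge f(x)-O(|z-x|^2)\quad\text{for feasible }z\to x. \tag{2.13}$$
A KKT point satisfies (2.13), by Taylor's formula applied to $f+\int\phi\,d\mu$.

By Lemma 2.5, (2.13) implies $p(z)\ge p(x)-O(|z-x|^2)$ for all $z\to x$. Hence all directional derivatives of $p$ at $x$ are nonnegative. Danskin's formula and separation give a $\lambda^*\in\Lambda$ with $L(x,\lambda^*)=p(x)$ and $\nabla L(x,\lambda^*)=0$. Since $J(x,\lambda^*)=p(x)\ge\Phi(x)$, this measure is a maximizer in (2.2). By (2.7), $\nabla\Phi(x)=0$.

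(b), (c) A local minimizer of Problem (P) satisfies (2.13). So in every case to be considered, $x^*$ is stationary for $\Phi$, is feasible, and satisfies $\Phi(x^*)=f(x^*)$. Since $f=p\ge\Phi$ on the feasible set, minimality and growth pass from $\Phi$ to Problem (P).

Conversely, let $z\to x^*$ and put $w=z+d$, with $d$ computed at $z$. By (2.11) and the continuity of $\nabla\Phi$, we have $w\to x^*$. By (2.12) and Lemma 2.5, there are feasible points $\hat w\to x^*$ with
$$\Phi(z)\ge f(\hat w)+\theta|w-\hat w|+\tfrac\tau4|z-w|^2. \tag{2.14}$$
This proves (b). It also proves (c), because $|w-\hat w|\le1$ for $z$ near $x^*$ and
$$\operatorname{dist}(z,Z)\le\operatorname{dist}(\hat w,Z)+|w-\hat w|+|z-w|.$$

(d) Now (2.14) is available for every $z$, while $\Phi\le f$ on the feasible set. Hence the infima agree, and every solution of Problem (P) minimizes $\Phi$. By (a), a minimizer of $\Phi$ is feasible and has $f=\Phi$, so it solves Problem (P). □

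**Remark 1.** Near a feasible point, (A2) is equivalent to an error bound, namely that the distance from $z$ to the feasible set is at most $v(z)/\kappa_0$ for some $\kappa_0>0$. One direction was proved in Lemma 2.5. For the other, let $z$ be infeasible and choose a feasible $\hat z$ with $r=|z-\hat z|\le2v(z)/\kappa_0$. For $\lambda$ as in (A2), Taylor's formula gives
$$0\ge v(z)-r\Big|\int\nabla\phi(z,\omega)\,d\lambda\Big|-\tfrac b2r^2.$$
So (A2) holds locally with $\kappa=\kappa_0/4$. In particular, the Mangasarian–Fromovitz condition is sufficient locally.

### 2.3 The least Lipschitz constant

We now compare (2.2) with all other constructions that use the same information. Let $\mathcal C(E)$ be the class of problems satisfying (A1)–(A3) with $b=2$ and $\kappa=1/2$.

**Definition 2.7.** *A first-order rule specifies, for each $X$ and $U$, a nonempty set $Y$ of auxiliary variables and a real-valued function $G$. It assigns to each problem the function*
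$$F(x,y)=G\big(x,\ y,\ f(x),\ \nabla f(x),\ \phi(x,\cdot),\ \nabla\phi(x,\cdot)\big).$$
*The rule is exact with constant $M$ if, for every problem in $\mathcal C(E)$:*

*(i) $F(\cdot,y)$ has an $M$-Lipschitz gradient on $U$ for each $y\in Y$;*

*(ii) if the data are affine in $x$ and $x^*$ is a solution, then $F(x^*,y^*)=f(x^*)=\min_{U\times Y}F$ for some $y^*\in Y$.*

*Let $M(E)$ be the infimum of these constants over all rules, with $M(E)=\infty$ if there is no such rule.*

No regularity or computability is required of $G$. The set $Y$ is arbitrary, so it may contain smoothing parameters or multiplier measures. Exactness is required only for affine problems, which makes the lower bound below stronger.

**Theorem 2.8.** *For every space $E$,*
$$\frac{\Gamma(E)}{12}\le M(E)\le1500\,\Gamma(E).$$
*When $\Gamma(E)$ is finite, the upper bound is achieved by (2.2), with no auxiliary variables and with all the properties in Theorem 2.6.*

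*Proof.* For the upper bound, take a $\Gamma$-weight with $\Gamma$ close to $\Gamma(E)$, and set $\sigma=5$ and $\tau=24\Gamma$. Theorem 2.4 gives (i) with $M=1488\Gamma$. For an affine problem with solution $x^*$, the measure $\lambda^*$ in the proof of Theorem 2.6 satisfies $J(\cdot,\lambda^*)\equiv f(x^*)$. Hence $\Phi\ge f(x^*)=\Phi(x^*)$, which is (ii).

For the lower bound, consider any rule that is exact with constant $M$. We will construct a weight from it.

*Step 1: test problems.* On $U=\{x\in\mathbb R^2:|x|<1/4\}$, take
$$f(x)=x_1,\qquad \phi(x,\omega)=c-x_1+x_1\big[u(\omega)+(x_2-z)\xi(\omega)\big], \tag{2.15}$$
where $0<c\le1/16$, $|z|\le1/8$, $\|u\|_E\le1/8$ and $\|\xi\|_E\le1$. Then $-3/2\le\partial\phi/\partial x_1\le-1/2$ and $|\partial\phi/\partial x_2|\le1/4$. The Hessian is $\xi(\omega)$ times a fixed matrix of norm one. So these problems belong to $\mathcal C(E)$.

Fix $c$. For $u=\xi=0$, the point $(c,0)$ is a solution. Let $y^*$ be given by (ii), and define
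$$\Psi(z,u)=G\big((0,z),\ y^*,\ 0,\ (1,0),\ c,\ (u-1,0)\big).$$
For that problem, $F(\cdot,y^*)$ has value $c$ and zero gradient at $(c,0)$. Hence
$$\Psi(0,0)\le c+\tfrac M2c^2. \tag{2.16}$$
For $\xi=0$ and general $u$, the problem is affine, and its optimal value $c/(1-\max u)$ is attained in $U$. So (ii) gives
$$\Psi(z,u)\ge\frac c{1-\max u}\ge c+c\max u. \tag{2.17}$$
For the general problem (2.15), we have $F((0,z+t),y^*)=\Psi(z+t,u+t\xi)$. So (i) gives, whenever $|z\pm t|<1/4$,
$$\tfrac12\Psi(z+t,u+t\xi)+\tfrac12\Psi(z-t,u-t\xi)\le\Psi(z,u)+\tfrac M2t^2. \tag{2.18}$$

Take $z=0$, $u=0$, $\xi=1$, $t=1/8$ and $c=1/16$. Then (2.16)–(2.18) give $ct^2\le\frac M2(c^2+t^2)$. Thus $M\ge1/10$.

*Step 2: a martingale inequality.* Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs, and let $\xi_k\in E$ depend only on $\epsilon_1,\dots,\epsilon_{k-1}$. Put
$$u_k=\sum_{j\le k}\epsilon_j\xi_j,\qquad z_k=\sum_{j\le k}\epsilon_j\|\xi_j\|_E,\qquad V=\sum_{j\le T}\|\xi_j\|_E^2 .$$
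There are finitely many outcomes. We can therefore choose $c\le 1/16$ so small that $c|z_k|\le1/8$ and $c\|u_k\|_E\le1/8$ always.

Apply (2.18) at $(cz_{k-1},cu_{k-1})$ with $\xi=\xi_k/\|\xi_k\|_E$ and $t=c\|\xi_k\|_E$, omitting zero increments. Together with (2.16) and (2.17), this gives
$$c+c^2\,\mathbb E\max u_T\le\mathbb E\,\Psi(cz_T,cu_T)\le c+\tfrac M2c^2(1+\mathbb EV).$$

Let $\pi(u)=\max\{0,\max u\}=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$, and fix $\omega_0\in\Omega$. Then $\pi(u)\le\max u+\max\{0,-u(\omega_0)\}$. The variable $u_T(\omega_0)$ has mean zero and second moment at most $\mathbb EV$. Its negative part therefore has mean at most $\frac14(1+\mathbb EV)$. Consequently,
$$\mathbb E\,\pi(u_T)\le a(1+\mathbb EV),\qquad a=\tfrac M2+\tfrac14. \tag{2.19}$$

*Step 3: the weight.* For $u\in C(\Omega)$, let
$$S(u)=\sup\ \mathbb E\big[\pi(u+u_T)-aV\big],$$
where the supremum is over all the martingales of Step 2. The zero martingale and (2.19) give $\pi\le S\le\pi+a$. Next, start with the increment $\pm\xi$ and continue with nearly optimal martingales for $u+\xi$ and $u-\xi$. This gives
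$$S(u+\xi)+S(u-\xi)\le2S(u)+2a\|\xi\|_E^2 .$$

Define $H(\lambda)=\inf_u\{S(u)-\langle\lambda,u\rangle\}$. This function is concave and upper semicontinuous, and $0\le H\le a$ on $\Lambda$. For all $u\in C(\Omega)$ and $\xi\in E$,
$$\begin{aligned}H(\lambda)+H(\lambda')&\le S(u+\xi)-\langle\lambda,u+\xi\rangle+S(u-\xi)-\langle\lambda',u-\xi\rangle\\&\le2\big[S(u)-\langle\bar\lambda,u\rangle\big]+2a\|\xi\|_E^2-\langle\lambda-\lambda',\xi\rangle,\end{aligned}$$
where $\bar\lambda$ is the midpoint. Minimizing over $u$ and $\xi$ yields
$$H(\lambda)+H(\lambda')\le2H(\bar\lambda)-\frac{\|\lambda-\lambda'\|_*^2}{8a}.$$
Thus $H/a$ is a $4a$-weight. Hence $\Gamma(E)\le2M+1\le12M$. □

It remains to compute $\Gamma(E)$. Let $\rho\le1$ be the metric of $\Omega$. Let $\operatorname{Lip}(\rho)$ be the space of Lipschitz functions, with norm $\max\{\|u\|_\infty,\operatorname{Lip}(u)\}$.

A sequence of successively finer partitions $\mathcal A_k$ of $\Omega$ is *admissible* if $\mathcal A_0=\{\Omega\}$ and $|\mathcal A_k|\le2^{2^k}$. Write $A_k(\omega)$ for the cell of $\mathcal A_k$ containing $\omega$. Talagrand's functional [23] is
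$$\gamma_2(\Omega,\rho)=\inf_{(\mathcal A_k)}\ \sup_{\omega}\ \sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(\omega).$$
We use two published results, in which $C$ and $D$ are absolute constants.

**(T1)** For a centered Gaussian vector $(Z_\omega)$ on a finite set, $\gamma_2$ for the metric $\big(\mathbb E(Z_\omega-Z_{\omega'})^2\big)^{1/2}$ is at most $C\,\mathbb E\max_\omega Z_\omega$. This is the majorizing measure theorem [22], [23].

**(T2)** Every finite metric space $(\Omega_0,\rho)$ has a subset $\Omega_1$ with $\gamma_2(\Omega_0,\rho)\le C\gamma_2(\Omega_1,\rho)$ that carries an ultrametric $\rho'$ satisfying $\rho/D\le\rho'\le\rho$. This is due to Talagrand [22]; see [16] for this formulation.

Below, $\asymp$ denotes equality up to absolute constant factors.

**Theorem 2.9.** *We have*
$$M(\operatorname{Lip}(\rho))\asymp\Gamma(\operatorname{Lip}(\rho))\asymp1+\gamma_2(\Omega,\rho).$$
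*In particular, the class $\mathcal C(\operatorname{Lip}(\rho))$ admits a first-order rule that is exact with a finite constant if and only if $\gamma_2(\Omega,\rho)<\infty$.*

*Proof.* By Theorem 2.8, only the second relation needs proof.

*Upper bound.* Take an admissible sequence whose sums are at most $\gamma$. For $A\in\mathcal A_k$ with $k\ge1$, let $r_{k,A}$ be the diameter of its parent cell. Let $r_{0,\Omega}=1$. Then, for every $\omega$,
$$\sum_{k\ge0}2^{k/2}r_{k,A_k(\omega)}\le\bar\gamma:=1+\sqrt2\,\gamma. \tag{2.20}$$
Put $\psi(t)=t\log(1/t)$. For finitely supported $\lambda\in\Lambda$, define
$$H(\lambda)=\sum_{k\ge0}2^{-k/2}\sum_{A\in\mathcal A_k}r_{k,A}\,\psi(\lambda(A)). \tag{2.21}$$
The inequality $\psi(t)\le t\log N+1/(\mathrm eN)$, with $N=2^{2^k}$, and (2.20) give
$$0\le H\le\bar\gamma\log2+\mathrm e^{-1}\sum_{k\ge0}2^{-k/2}\le2\bar\gamma .$$

Let $\lambda,\lambda'$ be finitely supported, and put $\nu=\lambda-\lambda'$. Choose one point in each cell, and expand a function in the unit ball of $\operatorname{Lip}(\rho)$ as a telescoping sum along the cells $A_k(\omega)$. This gives
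$$\|\nu\|_*\le\sum_{k,A}r_{k,A}|\nu(A)|.$$
Since $\psi''(t)=-1/t$, we also have, omitting cells of zero mass,
$$H(\bar\lambda)-\frac{H(\lambda)+H(\lambda')}2\ge\frac18\sum_{k,A}2^{-k/2}r_{k,A}\frac{\nu(A)^2}{\lambda(A)+\lambda'(A)}\ge\frac{\|\nu\|_*^2}{16\bar\gamma}.$$
The last step uses the Cauchy–Schwarz inequality and (2.20). Thus $H/(2\bar\gamma)$ satisfies (2.1) with $\Gamma^2=32\bar\gamma^2$ on finitely supported measures.

These measures are dense in $\Lambda$. Let $h$ be the upper semicontinuous envelope of $H/(2\bar\gamma)$ on $\Lambda$. Inequality (2.1) passes to $h$, because $\|\cdot\|_*$ is weak* lower semicontinuous. An upper semicontinuous, midpoint concave function is concave, so $h$ is a weight. Hence $\Gamma(\operatorname{Lip}(\rho))\le8(1+\gamma)$.

*Lower bound.* Let $h$ be a $\Gamma$-weight for any space $E$, and put
$$S(u)=\max_{\lambda\in\Lambda}\{\langle\lambda,u\rangle+\Gamma h(\lambda)\}.$$
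Then $S(u)\ge\max u$ and $S(0)\le\Gamma$. Applying (2.1) to maximizers for $u+\xi$ and $u-\xi$ gives
$$S(u+\xi)+S(u-\xi)\le2S(u)+\max_{\delta\ge0}\Big\{\delta\|\xi\|_E-\frac{2\delta^2}{\Gamma}\Big\}=2S(u)+\frac\Gamma8\|\xi\|_E^2 .$$
By iteration, for any $\xi_1,\dots,\xi_T$ in the unit ball of $E$,
$$\mathbb E\max_\omega\frac1{\sqrt T}\sum_{k=1}^T\epsilon_k\xi_k(\omega)\le2\Gamma. \tag{2.22}$$

Now let $E=\operatorname{Lip}(\rho)$. Take a finite $\Omega_0\subset\Omega$, and let $\Omega_1,\rho'$ be given by (T2). For each $j\ge0$, the closed $\rho'$-balls of radius $2^{-j}$ partition $\Omega_1$. Give every ball at every level an independent sign. Let $\zeta(\omega)$ be the sum over $j$ of $2^{-j}$ times the sign of the level-$j$ ball containing $\omega$. Looking at the first level that separates two points, we find
$$|\zeta|\le2,\qquad|\zeta(\omega)-\zeta(\omega')|\le4\rho(\omega,\omega'),\qquad \mathbb E\big(\zeta(\omega)-\zeta(\omega')\big)^2\ge\frac{\rho(\omega,\omega')^2}{2D^2}.$$
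By McShane extension and truncation, $\zeta/4$ extends to an element of the unit ball of $E$.

Apply (2.22) to independent copies of $\zeta/4$, restrict the maximum to $\Omega_1$, and let $T\to\infty$. The maxima are bounded in $L^2$, so the central limit theorem gives $\mathbb E\max Z\le8\Gamma$. Here $Z$ is the centered Gaussian vector with the covariance of $\zeta$. By (T1) and (T2), $\gamma_2(\Omega_0,\rho)\le C'\Gamma$ for an absolute constant $C'$.

Finally, $\gamma_2(\Omega,\rho)$ is the supremum of its values on finite subsets. To see this, encode the partitions by labelings with finitely many labels at each level. Nestedness and a bound on the sums of diameters can be expressed by conditions that each involve finitely many labels of points. Tychonoff's theorem therefore applies. Together with $\Gamma\ge1$, this proves the lower bound. □

## 3 Algorithm and examples

Since $\Phi$ is smooth and exact, Problem (P) can be treated by a single unconstrained minimization with fixed parameters. For the algorithm, assume (A1)–(A3) with $U=X$. Assume also that $\Gamma(E)$ and the optimal value $f^*$ are finite.

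**Algorithm 1**

**Step 1.** Choose $\sigma>b/\kappa$, a $\Gamma$-weight $h$, a tolerance $\eta\ge0$ and any point $x_0$. Set $\tau=2B\Gamma$ and $k=0$.

**Step 2.** Evaluate the first-order data at $x_k$, and find a maximizer $\lambda_k$ in (2.2).

**Step 3.** Compute $\nabla\Phi(x_k)$ from (2.4). If $|\nabla\Phi(x_k)|\le\eta$, stop.

**Step 4.** Set $x_{k+1}=x_k-\nabla\Phi(x_k)/(62\tau)$ and $k:=k+1$. Go to Step 2.

**Corollary 3.1.** *Under these assumptions, if $\eta>0$, Algorithm 1 stops after at most $124\tau(p(x_0)-f^*)/\eta^2$ steps, with*
$$|\nabla L(x_k,\lambda_k)|\le2\eta,\qquad\sigma\big(v(x_k)-\langle\lambda_k,\phi(x_k,\cdot)\rangle\big)\le\eta.$$
*If $\eta=0$, then a terminal point, and every cluster point, is a KKT point. In particular, it satisfies (1.1b) for all $\omega$.*

*Proof.* By Theorem 2.4, each step lowers $\Phi$ by at least $|\nabla\Phi(x_k)|^2/(124\tau)$. By Theorem 2.6, $f^*\le\Phi\le p$. This gives the step count, and it gives $\nabla\Phi(x_k)\to0$ in an infinite run. The residual bounds follow from (2.11), (2.12) and $\Phi(x_k)\le L(x_k,\lambda_k)$. The last claim follows from Theorem 2.6(a). □

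**Remark 2.** Step 2 is a concave maximization and needs no further evaluations of the data. Step 3 needs one product of the Hessian of the Lagrangian with a vector. If $\Lambda$ is replaced by the measures on a finite grid, Step 2 is a problem over a simplex. The proof of Theorem 2.4 is unchanged, so the Lipschitz bound does not depend on the mesh.

**Remark 3.** One cannot ask for a twice differentiable function with the properties in Theorem 2.6. For $f=0$ and the constraint $x\le0$ on $\mathbb R$, such a function would vanish for $x\le0$ and grow at least quadratically for small $x>0$.

**Example 1.** Let $\Omega=[0,1]$, an interval as in [26]. Let $E=H^1(0,1)$, with norm $\max\{\|u\|_\infty,\|u'\|_{L^2}\}$. This space contains all continuously differentiable functions. Define
$$N(\nu)=\iint\big(1+\min\{\omega,\omega'\}\big)\,d\nu(\omega)\,d\nu(\omega')=\nu(\Omega)^2+\int_0^1\nu((t,1])^2\,dt .$$
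Integration by parts gives $\|\nu\|_*^2\le2N(\nu)$, and $0\le N\le2$ on $\Lambda$. Hence $h=1-N/2$ is a $4$-weight. The penalty function is
$$\Phi(x)=\max_{\lambda\in\Lambda}\left\{f(x)+\sigma\int\phi(x,\omega)\,d\lambda-\frac{\big|\nabla f(x)+\sigma\int\nabla\phi(x,\omega)\,d\lambda\big|^2}{\tau\sqrt{8-2N(\lambda)}}\right\}.$$
Under (A1)–(A3), Theorems 2.4 and 2.6 apply for $\sigma>b/\kappa$ and $\tau\ge8(1+\sigma)b$.

**Example 2.** The weight cannot be omitted. Let $h=0$, $\Omega=[-1,1]$, $f=x_1$ and $\phi=c-x_1+\omega x_1x_2$, where $c>0$ and $1+\tau c<\sigma$. At $x=(0,t)$, put $\mu_0=\sigma\lambda(\Omega)$ and $\mu_1=\sigma\int\omega\,d\lambda$. For small $|t|$,
$$\Phi(0,t)=\max_{|\mu_1|\le\mu_0\le\sigma}\Big\{c\mu_0-\frac{(1-\mu_0+t\mu_1)^2}{2\tau}\Big\}=\frac c{1-|t|}+\frac{\tau c^2}{2(1-|t|)^2}.$$
So the classical linearization value is not differentiable at $t=0$.

**Example 3.** We evaluate $M(E)$ for three kinds of dependence on the index.

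(a) Let $\Omega$ consist of $m$ copies of $[0,1]^q$ at mutual distance one, with $\rho=\|\omega-\omega'\|_\infty^\alpha$ within each copy and $0<\alpha\le1$. The covering number at radius $r\le1$ is at most $m(2r^{-1/\alpha})^q$. There is also a $\frac12$-separated set of at least $m2^{q/\alpha}$ points. The Dudley and Sudakov bounds for $\gamma_2$ (see [23]) give
$$M(\operatorname{Lip}(\rho))\asymp\sqrt{1+\log m+q/\alpha}.$$
For $q=0$, this says that $m$ ordinary constraints have optimal constant of order $\sqrt{1+\log m}$.

(b) On $[0,1]$, let $\rho=\varpi(|\omega-\omega'|)$, where $\varpi\le1$ is a concave modulus equal to $(\log(1/t))^{-a}$ for small $t$, with $a>0$. Partitions into equal intervals give $\gamma_2<\infty$ when $a>1/2$.

Conversely, consider any admissible sequence. The cells of $\mathcal A_k$ with Euclidean diameter at most $2^{-2^{k+1}}$ cover a set of outer measure at most $2^{-2^k}$. Some point avoids these sets for all $k\ge1$, and its sum diverges when $a\le1/2$. Thus $M(\operatorname{Lip}(\rho))$ is finite exactly when $a>1/2$.

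(c) Let $\Omega$ be infinite and $E=C(\Omega)$. Choose $\xi_1,\dots,\xi_T$ of norm one that realize all sign patterns on $2^T$ points. Then (2.22) gives $\sqrt T\le2\Gamma$ for every $T$, so $M(E)=\infty$. Continuity in $\omega$ is therefore enough for a continuous gradient, but not for a uniform Lipschitz bound.

**Example 4.** A semidefinite constraint of order $m$ has the form (1.1b). Here $\Omega$ is the unit sphere in $\mathbb R^m$, and $E$ is the space of quadratic forms with the supremum norm. Let
$$R_\lambda=\Big(\int\omega\omega^{T}d\lambda\Big)\oplus\big(1-\lambda(\Omega)\big),\qquad h(\lambda)=-\frac{\operatorname{tr}(R_\lambda\log R_\lambda)}{\log(m+1)}.$$
The quantum Pinsker inequality gives (2.1) with $\Gamma^2=8\log(m+1)$. Diagonal sign matrices in (2.22) give $2\Gamma(E)\ge\sqrt{\lfloor\log_2m\rfloor}$. Hence $M(E)\asymp\sqrt{1+\log m}$.

## 4 Conclusions

Under (A1) and (A2), a continuous inequality constrained problem has a continuously differentiable penalty function, built from first-order data, with exactly the right stationary points and local minimizers. Under (A3), a uniform Lipschitz bound on its gradient is possible precisely when $\Gamma(E)$ is finite. For Lipschitz dependence on the index, this means that $\gamma_2$ is finite. The function (2.2) attains the best constant up to an absolute factor.

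The lower bound concerns rules that use first-order data at one point, preserve optimal solutions and values, and have one constant for the whole class. It does not cover rules that use higher derivatives or several evaluation points. Each evaluation of (2.2) requires a concave maximization, whose numerical efficiency has not been tested here.
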